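\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\hth}{\hat\theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mAA}{m_{AA}}
\newcommand{\mAI}{m_{AI}}
\newcommand{\mII}{m_{II}}
\DeclareMathOperator{\tr}{tr}

\title{On the Correlation of Influence with Group Effects\\ when Source Sizes Follow a Power Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Influence functions misjudge the effect of deleting a large group of training points, yet in practice they correlate well with it. Koh et al.\ (2019) showed that this correlation can fail and asked which property of real data produces it. We identify a sufficient property when the groups are data sources, such as crowdworkers or users. Let each source contribute a random subset of an arbitrary pool, of size $k$ with probability proportional to $k^{-1-\beta}$ times any non-increasing cutoff, where $0<\beta\le2$. For regularized logistic and softmax regression, in the limit where each single point is a small perturbation, influence and exact retraining have correlation at least $\sqrt{\beta/(2+\Delta)}$. The correlation is uncentered, averaged over the sampling, and measured on the predictions for the remaining data together with the ridge term; $\Delta$ bounds the rise in log-probability of those predictions. The bound does not involve the dimension, the Hessian spectrum or the fraction of data removed, and it is optimal at $\Delta=0$. For ridge regression in the same limit we also find the optimal constants. Under the matching Gaussian model, with $\beta\le1$, the constant is $\sqrt{2\beta/(1+\beta)}$ at every test point. Finally, we characterize the size laws under which summed leave-one-out effects align on average with group effects for every learning algorithm, convex or not.
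\end{abstract}

\section{Introduction}

An influence function replaces retraining by a derivative in the weights of the training points \citep{hampel,kohliang}. Many of its uses concern whole \emph{sources} of data. One wants to know what a crowdworker added to a dataset, or whether one user has too much control over a shared model. A source can supply nearly all the information about some direction in parameter space, and a derivative then says little about deleting it.

\citet{koh} nevertheless observed two regularities. The predicted and actual effects of groups are strongly correlated, and the prediction is usually the smaller of the two. In special cases they confined the two effects to a cone, but its width grows with the ratio $\sigma_{\max}/\lambda$ of the top Hessian eigenvalue to the regularization, which was large in their experiments. They also built datasets on which correlation fails. They left open whether some distributional property of real data accounts for the observations, and what happens for non-convex models.

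We give such a property for groups that are sources. It concerns \emph{how many} points each source contributes. Contribution counts often follow power laws \citep{wilkinson}. We assume that a source has size $k$ with probability proportional to $k^{-1-\beta}$, up to a non-increasing cutoff, and we average over the sampling. We prove the following.
\begin{itemize}
\item \textbf{Logistic and softmax regression} (Theorem~\ref{thm:soft}). Suppose that single points are small perturbations, and measure effects on the predictions for the remaining data and the ridge term. Then the uncentered correlation between influence and exact retraining is asymptotically at least $\sqrt{\beta/(2+\Delta)}$, where $\Delta$ bounds the rise in log-probability of those predictions. The sources may be arbitrarily large, coherent and mislabeled.
\item \textbf{Ridge regression} (Theorem~\ref{thm:ridge}). In the same limit we find the optimal bound for every $\beta\in(0,2]$. At Zipf's exponent $\beta=1$ it is $\sqrt3/2$. If the labels follow the Gaussian model that matches the estimator, we obtain an optimal bound at each individual test point.
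\item \textbf{Arbitrary learning algorithms} (Theorem~\ref{thm:any}). With influence replaced by the sum of leave-one-out effects, a discrete form of the power-law condition is necessary and sufficient for average alignment with the actual effect. For each exponent in $(0,1)$, a single law of nonzero sizes makes the mean prediction equal to that exponent times the mean actual effect.
\end{itemize}

The mechanism is visible in one dimension. If a source has $s$ times the curvature of the remaining objective, its actual effect in ridge regression is proportional to $A(s)=s/(1+s)$, and its influence to $sA'(s)=s/(1+s)^2$. Their ratio is unbounded. However, for $0<\beta<2$, integration by parts gives
\[
\int_0^\infty A(s)\,sA'(s)\,s^{-1-\beta}\,ds=\frac\beta2\int_0^\infty A(s)^2\,s^{-1-\beta}\,ds .
\]
An effect that has saturated must have grown at some smaller size, and a power law makes that size at least as common. Two further steps turn this into a theorem about correlation. Real sources grow by adding distinct points, so we must control the sum of arbitrarily many single-point errors. We also need an upper bound on the influence, which we obtain from an energy inequality for convex training.

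\section{Background and problem setup}

The training set consists of fixed background data, possibly empty, and the contributions of finitely many sources. Consider one source, with contribution $W$. Call all training points from outside this source the \emph{other data}, and write $t\notin W$ for such a point. With losses $\ell_t$ and $\lambda>0$, put
\[
L_0(\theta)=\sum_{t\notin W}\ell_t(\theta)+\frac\lambda2\|\theta\|^2,
\qquad
\hth(W)=\arg\min_{\theta\in\mathbb R^d}\Big[L_0(\theta)+\sum_{i\in W}\ell_i(\theta)\Big].
\]
An evaluation function $f$ takes values in a Euclidean space. It may depend on the other data but not on $W$. The \emph{actual effect} of the source is $A=f(\hth(\emptyset))-f(\hth(W))$.

\subsection{Influence functions}

Write $\hth=\hth(W)$ and $g_i=\nabla\ell_i(\hth)$. Let $H$ and $H_0$ be the Hessians at $\hth$ of the full objective and of $L_0$. The \emph{influence} of the source is the usual first-order prediction
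\[
I=Df(\hth)\,u,\qquad u=H^{-1}\sum_{i\in W}g_i .
\]
We also use the exact leave-one-out effects and their sum,
\[
D_i=f(\hth(W\setminus i))-f(\hth(W)),\qquad J=\sum_{i\in W}D_i .
\]
Unlike $I$, the sum $J$ is defined for any learning algorithm.

\subsection{Natural groups}

Each source has a fixed finite pool of examples. It draws a size $N$ with $\Pr(N=k)=p_k$ and contributes a uniformly random subset $W$ of that size. Sources act independently and may have different pools and size laws. A source that draws at most $K$ examples i.i.d.\ from its own distribution is covered by conditioning on its first $K$ draws, without their order.

\begin{assumption}[Power-law sizes]\label{as:size}
There are $\beta\in(0,2]$ and an integer $k_1\ge1$ such that, for each source, $k^{1+\beta}p_k$ is non-increasing on $k\ge k_1$.
\end{assumption}

The law below $k_1$ is unrestricted, and sharp truncation is allowed. Summing over sources, define
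\[
\mAA=\sum\E\|A\|^2,\quad \mAI=\sum\E\ip AI,\quad \mII=\sum\E\|I\|^2,\quad
\rho=\frac{\mAI}{\sqrt{\mAA\mII}} .
\]
We call $\rho$ the \emph{correlation}, and assume $\mAA>0$ whenever it appears. The ratio $\mAI/\mII$ is the slope of the regression of actual on predicted effects through the origin, so a slope above one expresses \emph{underestimation}. Our bounds follow from inequalities that are linear in the three moments. These hold for each source separately, with the other data frozen.

\subsection{Relation to prior work}

Most guarantees for influence show that its error is small \citep{giordano}. \citet{rh26} analyze the Newton step under local conditions. For Gaussian logistic regression they obtain error rates that are tight up to logarithms when the dimension and group size are $\ll\sqrt n$, where $n$ is the sample size. \citet{cui} gives exact high-dimensional asymptotics for single points.

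The closest answer to the question of \citet{koh} is that of \citet{rh25}. They show that influences rescaled by leverage add up to approximately the Newton step when the removed points interact weakly, and they attribute correlation to the rescaling factors being similar. We treat the complementary regime, in which each point has small leverage but the points of a group interact strongly. Strong interactions can make additive approximations fail on individual groups \citep{huang}, and higher-order corrections have been proposed \citep{basu,heo,choi}. We know of no earlier bound on correlation that remains uniform as a group's share of the curvature tends to one.

Several of our tools are classical. The summation by parts behind Theorem~\ref{thm:any} underlies Hardy's inequality \citep{hardy} and the occupancy formulas of \citet{good} and \citet{karlin}. \citet{feldman} introduced long-tailed priors on subpopulation frequencies to study memorization. Our local estimates are of the self-concordance type used by \citet{bach}, and we use a comparison of Kullback--Leibler and Hellinger distances as in \citet{birge}.

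\section{Group effects for arbitrary learning algorithms}

We start with what the size law implies by itself. In this section, replace $W\mapsto f(\hth(W))$ by an arbitrary vector-valued map $F$ in the definitions of $A$ and $J$. For instance, $F(W)$ could be the test loss of a neural network, averaged over training seeds. All proofs are in Appendix~\ref{app:proofs}, and all optimality examples are in Appendix~\ref{app:ex}.

\begin{theorem}\label{thm:any}
Fix one source and the other data, and let $0<b\le1$.
\begin{enumerate}
\item[(a)] The condition
\begin{equation}\label{eq:thin}
(k+1)p_{k+1}\le(k-b)p_k\qquad\text{for all }k\ge1
\end{equation}
holds if and only if $\E\ip{\Psi'(A)}J\ge b\,\E\Psi(A)$ for every $F$, every convex $\Psi\ge0$ with $\Psi(0)=0$, and every choice $\Psi'$ of subgradient.
\item[(b)] Under \eqref{eq:thin}, every $F$ satisfies
\[
\E\ip AJ\ge\frac b2\,\E\|A\|^2,\qquad \E\|A\|^q\le(q/b)^q\,\E\|J\|^q\quad(q\ge1).
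\]
\item[(c)] Let the source draw i.i.d.\ examples, allow $N$ to be unbounded, and let $b<1$. Then $\E J=b\,\E A$ for every bounded $F$ with integrable $J$ if and only if \eqref{eq:thin} is an equality for every $k$.
\end{enumerate}
Assumption~\ref{as:size} with $k_1=1$ implies \eqref{eq:thin} with $b=1-2^{-\beta}$.
\end{theorem}

On $k\ge1$, the law in (c) is that of \citet{sibuya}. It has $p_k\asymp k^{-1-b}$ and is the limiting law of cluster sizes in a Pitman--Yor process \citep{pitman}. Under it, leave-one-out effects underestimate the mean group effect by the same factor $b$ whatever the learner.

Part (b) links the two regularities. The correlation of $A$ and $J$ is at least $\frac b2(\E\|A\|^2/\E\|J\|^2)^{1/2}$, so it can be small only if $J$ greatly \emph{over}estimates $A$. This does happen for learners that respond abruptly to the amount of data (Appendix~\ref{app:ex}). We next show how convex training limits it.

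\section{Theoretical analysis of convex models}

Consider a finite label set and the model
\[
P_\theta(y\mid x)\propto\exp\big(o(x,y)+\theta^\top\phi(x,y)\big),\qquad \ell_t(\theta)=-\log P_\theta(y_t\mid x_t),
\]
with fixed features $\phi$ and fixed offsets $o$. This includes logistic and softmax regression. We evaluate the predictions on the other data, in Hellinger coordinates, together with the ridge term:
\begin{equation}\label{eq:f}
f(\theta)=\Big(\big(2\sqrt{P_\theta(y\mid x_t)}\big)_{t\notin W,\,y},\ \sqrt\lambda\,\theta\Big).
\end{equation}
Section~\ref{sec:test} treats held-out points. Put $\pi_{ty}=P_{\hth}(y\mid x_t)$ and $z_{ty}=\phi(x_t,y)-\sum_{y'}\pi_{ty'}\phi(x_t,y')$.

\begin{assumption}\label{as:local}
The numbers $\tau>0$, $\Gamma\ge1$ and $\Delta\ge0$ satisfy the following for every source and every outcome in which it contributes a nonempty $W$.
\begin{enumerate}
\item[(i)] $z_{ty}^\top H_0^{-1}z_{ty}\le\tau$ for every label $y$ and every training point $t$, in $W$ or not.
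\item[(ii)] $\sum_{i\in W}g_ig_i^\top\preceq\Gamma H$.
\item[(iii)] $P_{\hth(\emptyset)}(y\mid x_t)\le e^\Delta\pi_{ty}$ for every $y$ and every $t\notin W$.
\end{enumerate}
\end{assumption}

We will need $\tau\Gamma$ to be small, which is our meaning of ``single points are small perturbations.'' The number $\tau$ is a single-point leverage. If $\|\phi\|\le1$ we may take $\tau=4/\lambda$, and the other data can only improve this. For $\Gamma$ we may take any bound on $1/\pi_{iy_i}$, or $\max(1,n\tau)$ if there are at most $n$ points. So when fitted label probabilities are bounded below, $\lambda\gg1$ suffices, whereas $\sigma_{\max}/\lambda$ can be large until $\lambda$ is of order $n$. We place no bound on $N\tau$, and $\Delta$ need not be small.

\subsection{Bounding the accumulation of single-point errors}

Bounding $\|I-J\|^2$ by the triangle inequality costs a factor of $|W|$. That factor can be avoided.

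\begin{proposition}\label{prop:acc}
There are universal constants $c_0,C_0>0$ such that, under Assumption~\ref{as:local}(i)--(ii) with $\tau\Gamma\le c_0$, the evaluation \eqref{eq:f} satisfies, for $W$ of any size,
\[
\|I-J\|^2\le C_0\,\tau\Gamma\sum_{i\in W}\|D_i\|^2 .
\]
\end{proposition}

The form of the right side matters. The same sum of squares appears with a favorable sign in the summation by parts, where it absorbs this error.

\subsection{Correlation and underestimation in logistic and softmax regression}

\begin{theorem}\label{thm:soft}
For each $\beta\in(0,2]$ and $\eta\in(0,1)$ there is $\varepsilon_0>0$, depending only on $\beta$ and $\eta$, with the following property. If Assumptions~\ref{as:size} and~\ref{as:local} hold with $\tau\max(k_1,\Gamma)\le\varepsilon_0$, then for the evaluation \eqref{eq:f},
\begin{equation}\label{eq:main}
\mAI\ge(1-\eta)\frac\beta2\,\mAA,\qquad
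\mAI\ge(1-\eta)\frac{2}{2+\Delta}\,\mII .
\end{equation}
Consequently
\[
\rho\ge(1-\eta)\sqrt{\frac{\beta}{2+\Delta}} .
\]
At $\Delta=0$ the constant $\sqrt{\beta/2}$ is optimal over this model class. For each $\beta<2$, the order $\Delta^{-1/2}$ is optimal as $\Delta\to\infty$.
\end{theorem}

The condition on $k_1$ asks only that the power law begin at sizes where a whole group is still a small perturbation. The second inequality in \eqref{eq:main} says that the slope is essentially at least one when $\Delta$ is small. For large $\Delta$ the slope can really be of order $1/\Delta$.

The upper bound on $\mII$ comes from the excess objective $U=L_0(\hth(W))-L_0(\hth(\emptyset))$. Up to single-point errors, the total decrease of $U$ under deletions of one point is at least $\|I\|^2$. Moreover, $U$ is a sum of Kullback--Leibler divergences and a ridge term, so it is comparable to $\|A\|^2$ within a factor linear in $\Delta$. The argument never compares the Hessians at $\hth(W)$ and $\hth(\emptyset)$ for a large group, and it does not need the Newton step to be accurate for such a group.

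\subsection{Influence and actual effect on held-out points}\label{sec:test}

Let $\Sigma$ be a positive multiple of $\E[x_{\rm test}x_{\rm test}^\top]$. The correlation $\rho^\Sigma$ for the evaluation $\Sigma^{1/2}\theta$ is then the correlation for the prediction $\theta^\top x_{\rm test}$ at an independent random test point. We mark its moments by a superscript $\Sigma$.

\begin{corollary}\label{cor:test}
In Theorem~\ref{thm:soft}, suppose also that $0\preceq\Sigma\preceq H_0$ always, and that $\mAA^\Sigma\ge\nu\,\mAA$ for some $\nu>0$. If $\varepsilon_0$ is allowed to depend on $\nu$ and $\Delta$ as well, then
\[
\rho^\Sigma\ge(1-\eta)\frac{\beta\sqrt\nu}{2+\Delta}.
\]
\end{corollary}

Here $\nu$ measures how much of the actual effect is visible to the test distribution.

\subsection{Optimal constants for ridge regression}

Now let $\ell_t(\theta)=\frac12(y_t-\theta^\top x_t)^2$. In place of Assumption~\ref{as:local}, suppose only that $x_i^\top H_0^{-1}x_i\le\tau$ for all $i\in W$, for every source and outcome.

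\begin{theorem}\label{thm:ridge}
For each $\beta\in(0,2]$ and $\eta\in(0,1)$ there is $\varepsilon_0(\beta,\eta)>0$ such that the following hold under Assumption~\ref{as:size} when $k_1\tau\le\varepsilon_0$.
\begin{enumerate}
\item[(a)] For arbitrary labels and $f(\theta)=((\theta^\top x_t)_{t\notin W},\sqrt\lambda\,\theta)$,
\[
\rho^2\ge(1-\eta)\cdot
\begin{cases}
12\beta/(3+\beta)^2,&\beta\le1,\\
3\beta/(2+2\beta),&\beta\ge1.
\end{cases}
\]
\item[(b)] Let $\beta\le1$. Suppose that $y_t=\theta_*^\top x_t+\xi_t$, where $\theta_*\sim\mathcal N(0,\sigma^2\lambda^{-1}\Id)$ and the $\xi_t\sim\mathcal N(0,\sigma^2)$ are independent of each other and of the sampling. Average the moments over labels too. Then for every $x_{\rm test}$ and $f(\theta)=\theta^\top x_{\rm test}$,
\[
\rho^2\ge(1-\eta)\frac{2\beta}{1+\beta}.
\]
\end{enumerate}
In both cases $\mAI\ge\mII$, so $\rho>0$, and the constants are optimal. For the evaluation in (a), condition \eqref{eq:thin} alone gives $\rho^2\ge b/(2+\tau)$ for every $\tau$, small or not.
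\end{theorem}

For $\beta=0.5$, $0.8$ and $1$, the limiting bounds on $\rho$ in (b) are about $0.82$, $0.94$ and $1$. Assumption~\ref{as:size} for a larger exponent implies it for $\beta=1$.

\section{Applications to natural groups of data}

\paragraph{Limiting the effect of a user.}
Index the sources by $j$. If each satisfies \eqref{eq:thin}, then Theorem~\ref{thm:any}(b) and Markov's inequality give
\[
\Pr\Big(\max_j\|A_j\|\ge s\Big)\le\Big(\frac q{bs}\Big)^q\sum_j\E\|J_j\|^q
\]
for any learning algorithm. Thus moments of summed leave-one-out effects control the chance that any whole user has a large effect.

\paragraph{A single dataset.}
An experiment observes one draw of the sources. The next bound, a pairwise argument in the style of \citet{devroye}, says when one draw is enough. Write $\mathrm{Var}_l$ for the variance over source $l$ with the others fixed.

\begin{proposition}\label{prop:one}
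Let $Y_j$ be functions of the training set, each with nonnegative conditional mean given all sources but $j$. Then for $s>0$,
\[
\Pr\Big(\sum_jY_j\le-s\Big)\le s^{-2}\sum_{j,l}\E\,\mathrm{Var}_l(Y_j).
\]
\end{proposition}

This applies to $Y_j=\ip{A_j}{I_j}-(1-\eta)\frac\beta2\|A_j\|^2$, and likewise to the second inequality in \eqref{eq:main}. Suppose there are $M$ sources and that $\E\,\mathrm{Var}_l(Y_j)$, averaged over all pairs, is $o((\mAA/M)^2)$. This asks that resampling a typical source barely change the statistic of another. Then the observed sums obey \eqref{eq:main} up to $o(\mAA)$ with probability tending to one.

\section{Discussion}

For groups that are sources, correlation between influence and retraining does not require Gaussian features, weakly interacting points or a small approximation error. If single points are small perturbations and the remaining predictions move by a bounded amount, power-law sizes suffice. The size assumption cannot simply be dropped: with fixed sizes the correlation can tend to zero even as $\tau\to0$ (Appendix~\ref{app:ex}).

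This answers the question of \citet{koh} for one class of groups. It does not cover their groups selected after training, such as the most influential points. Our correlation is an uncentered second-moment quantity, whereas they report rank correlations, and we have not tested Assumption~\ref{as:size} on their datasets. Our proof gives a threshold $\varepsilon_0$ that is exponentially small in $1/(\beta\eta)$. For neural networks, Theorem~\ref{thm:any} reduces a lower bound on correlation to an upper bound on $\E\|J\|^2/\E\|A\|^2$. Which training procedures obey such a bound is open.

\appendix

\section{Counterexamples}\label{app:ex}

A limiting bound of $1$ is trivially optimal, so take $\beta<2$. Unless stated otherwise, a source has copies of one example, and $p_k\propto k^{-1-\beta}$ up to a cutoff. We rescale $k$ to a variable $s$ whose mesh tends to zero. Up to a common factor, the moments are then Riemann sums for integrals against $s^{-1-\beta}ds$. They converge because the integrands below are continuous on $s>0$ and bounded by an integrable power near zero. Write $\psi$ for the logistic sigmoid.

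\paragraph{The constant in Theorem~\ref{thm:soft}.}
Take $P_\theta(1\mid x)=\psi(\theta x-B)$, copies of $(x,y)=(1,1)$, and no other data. Then $\Delta=0$, and we may take $\tau=1/\lambda$ and $\Gamma=1+e^B$. Put $s=k/(\lambda B)$, cut off at $s\le s_1$, and let $\lambda\to\infty$. With $h=\hth/B$,
\[
h=s\,\psi(B(1-h)),\qquad A\propto h,\qquad I=\frac{A}{1+sB\,\psi'(B(1-h))}.
\]
Now let $B\to\infty$. For $s<1$ we have $h\le s$, so $h\to s$ and $I/A\to1$. For $s>1$ we have $h\to1$ and $\psi(B(1-h))\to1/s$, so $I/A\to0$. Since $h\le s$, dominated convergence applies. Finally let $s_1\to\infty$. Then
\[
\rho^2\to\frac{\int_0^1s^{1-\beta}\,ds}{\int_0^\infty\min(s,1)^2s^{-1-\beta}\,ds}=\frac\beta2 .
\]

\paragraph{The dependence on $\Delta$.}
Take $P_\theta(1\mid x)=\psi(\theta x)$ and $\lambda=1$. The background data are $M$ copies each of $(1,0)$ and $(1,1)$, and the source has copies of $(1/M,1)$. Put $s=k/(2M^2)$ and cut off at $s\le s_1<1$. Stationarity reads
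\[
\tanh(\hth/2)+\hth/M=2s\,\psi(-\hth/M).
\]
As $M\to\infty$, the solution and its derivative in $s$ converge uniformly to those given by $\tanh(\hth/2)=s$. We may take $\Gamma=2$, $\tau\to0$ and $\Delta\to\log\frac1{1-s_1}$. After rescaling, $f$ moves along a circle through the angle $\frac12\arcsin s$. For copies of one point, $I=-s\,\partial_sf$. So $\|A\|\asymp s$ and $\|I\|\asymp s/\sqrt{1-s^2}$. As $s_1\to1$ with $\beta$ fixed, $\mAA\asymp1$, $\mAI=O(1)$ and $\mII\asymp\Delta$. Hence $\rho^2$ and the slope are both $O(1/\Delta)$.

\paragraph{The constants in Theorem~\ref{thm:ridge}.}
Take copies of $(1,1)$ and no other data. Put $s=k/\lambda$ and $h=s/(1+s)$, so that $A\propto h$ and $I=(1-h)A$. Let $\lambda\to\infty$ and then let the cutoff on $s$ tend to infinity. Since $s^{-1-\beta}ds=h^{-1-\beta}(1-h)^{\beta-1}dh$, beta integrals give
\[
\mAA:\mAI:\mII=1:\frac\beta2:\frac{\beta(1+\beta)}6 .
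\]
This attains (a) for $\beta\ge1$.

For $\beta<1$, add a second source that always contributes one point, with an orthogonal unit input. By scaling its label, it adds any chosen common amount to the three moments in the limit. This preserves the equality $\beta(\mAA-\mAI)=3(\mAI-\mII)$. Choose the amount so that $\mAI/\mAA=2\beta/(3+\beta)$. Then $\rho^2=12\beta/(3+\beta)^2$.

For (b) with $\beta<1$, use the first source alone, with Gaussian labels. By \eqref{eq:gauss} below, the integrands are $h$, $h(1-h)$ and $h(1-h)^2$. The moments are in the ratio $1:\beta:\beta(1+\beta)/2$, which attains the bound.

\paragraph{Without the size assumption.}
In the two-source ridge example, fix the size of the first source at $s\lambda$, and let the second add $1/s$ to each moment. As $s\to\infty$, $\mAA\to1$, $\mAI\sim2/s$ and $\mII\sim1/s$. So $\rho\to0$, although $\tau\to0$.

\paragraph{An abrupt learner.}
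Let $F(W)=-\mathbf 1\{|W|\ge K\}$, with the cutoff at $2K$. Then $A=\mathbf 1\{N\ge K\}$ and $J=K\mathbf 1\{N=K\}$. Their squared correlation is $p_K/\Pr(N\ge K)=O(1/K)$.

\section{Proofs}\label{app:proofs}

\subsection{Notation}

Fix one source and freeze the other data. Moments refer to this source. Linear inequalities between them can afterwards be averaged over the other data and summed over sources. We write $\|v\|_H^2=v^\top Hv$. The symbols $O(\cdot)$ and $\lesssim$ hide universal constants in this appendix.

For a function $G$ of sets, define
\[
\T G(W)=\sum_{i\in W}\big[G(W)-G(W\setminus i)\big],
\]
and put $Q=\sum_{i\in W}\|D_i\|^2$. Since $A(W\setminus i)=A(W)-D_i$,
\begin{equation}\label{eq:TA}
\T A=J,\qquad \T\big(\tfrac12\|A\|^2\big)=\ip AJ-\tfrac12Q .
\end{equation}
Let $G_k$ be the mean of $G$ over $k$-subsets of the pool. Deleting a uniform element of a uniform $k$-subset leaves a uniform $(k-1)$-subset, so $\E[\T G\mid N=k]=k(G_k-G_{k-1})$. If $G(\emptyset)=0$, summation by parts gives, for any weights $w_k$,
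\begin{equation}\label{eq:sbp}
\E[w_N\T G]=\sum_{k\ge1}G_k\big(kw_kp_k-(k+1)w_{k+1}p_{k+1}\big).
\end{equation}

\subsection{Consequences of the size law}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Convexity gives $\T\Psi(A)\le\ip{\Psi'(A)}J$. So \eqref{eq:sbp} with $w\equiv1$ proves the forward direction of (a). Conversely, take $F=-\mathbf 1\{|W|=k\}$. Then $A=\mathbf 1\{N=k\}$ and $\E J=kp_k-(k+1)p_{k+1}$. The choice $\Psi(a)=\max(a,0)$, with $\Psi'=1$ on $[0,\infty)$, yields \eqref{eq:thin}.

For (b), take $\Psi(a)=\|a\|^q$. The case $q=2$ is the first claim. In general $b\,\E\|A\|^q\le q\,\E[\|A\|^{q-1}\|J\|]$, and H\"older's inequality gives the second.

In (c), the same indicator functions show that equality in \eqref{eq:thin} is necessary. If equality holds, then
\[
\E[J;\,N\le K]=b\,\E[A;\,N\le K]+(K+1)p_{K+1}A_K ,
\]
where $A_K$ is the mean of $A$ at size $K$. The recursion gives $kp_k=p_1\prod_{l<k}(1-b/l)\to0$, so the last term vanishes as $K\to\infty$.

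Finally, Assumption~\ref{as:size} says that
\begin{equation}\label{eq:ratio}
(k+1)p_{k+1}\le kp_k(1+1/k)^{-\beta}\qquad(k\ge k_1).
\end{equation}
By concavity, $1-(1+x)^{-\beta}\ge(1-2^{-\beta})x$ on $[0,1]$. This proves the last claim.
\end{proof}

To recover the full exponent $\beta$, and to allow $k_1>1$, we switch the summation by parts on slowly. Given $0<\gamma\le\beta/12$, put
\[
k_*=\max(k_1,\lceil3/\gamma\rceil),\qquad w_k=\min\big(1,\gamma\log_+(k/k_*)\big),\qquad w=w_N .
\]
Call $W$ \emph{small} if $w<1$. A small $W$ satisfies
\begin{equation}\label{eq:small}
N\tau\le k_1\tau\,\lceil3/\gamma\rceil e^{1/\gamma}.
\end{equation}

\begin{lemma}\label{lem:transfer}
Under Assumption~\ref{as:size}, if $G(\emptyset)=0$ and $G\ge0$ almost surely, then $\E[w\,\T G]\ge\E[(\beta w-2\gamma)G]$.
\end{lemma}
\begin{proof}
The terms $k<k_*$ in \eqref{eq:sbp} vanish. Let $k\ge k_*$. If $p_k=0$, then $p_{k+1}=0$ and the term vanishes too. Otherwise $G_k\ge0$. By \eqref{eq:ratio} and $(1+x)^{-\beta}\le1-\beta x+3x^2$,
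\[
kp_k-(k+1)p_{k+1}\ge(\beta-\gamma)p_k .
\]
Also $0\le w_{k+1}-w_k\le\gamma/k$ and $(k+1)p_{k+1}\le kp_k$. So the coefficient of $G_k$ is at least $(w_k(\beta-\gamma)-\gamma)p_k\ge(\beta w_k-2\gamma)p_k$.
\end{proof}

\subsection{Bounding the accumulation of single-point errors}

Fix $W$. In the softmax model,
\[
g_i=-z_{iy_i},\qquad \nabla^2\ell_t(\hth)=\sum_y\pi_{ty}z_{ty}z_{ty}^\top\preceq\tau H_0,\qquad \|Df(\hth)\delta\|=\|\delta\|_{H_0}.
\]
Suppose $\zeta=\sqrt\tau\|\delta\|_{H_0}\le\frac12$, so that $|z_{ty}^\top\delta|\le\zeta$ for all $t,y$. Define
\[
r_{ty}(\delta)=(z_{ty}^\top\delta)^2+\sum_{y'}\pi_{ty'}(z_{ty'}^\top\delta)^2,\qquad
\Lambda_{ty}=\frac{P_{\hth+\delta}(y\mid x_t)}{\pi_{ty}}=\frac{e^{z_{ty}^\top\delta}}{\sum_{y'}\pi_{ty'}e^{z_{ty'}^\top\delta}} .
\]
Since $\sum_y\pi_{ty}z_{ty}=0$, Taylor expansion gives
\begin{equation}\label{eq:taylor}
\Lambda_{ty}=1+z_{ty}^\top\delta+O(r_{ty}(\delta)),\qquad
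2\sqrt{\Lambda_{ty}}=2+z_{ty}^\top\delta+O(r_{ty}(\delta)).
\end{equation}
Moreover $\Lambda_{ty}\in[e^{-2\zeta},e^{2\zeta}]$. The Hessian of $\ell_t$ is a covariance matrix, and a variance is a minimum of mean squares. Hence
\begin{equation}\label{eq:hess}
e^{-2\zeta}\nabla^2\ell_t(\hth)\preceq\nabla^2\ell_t(\hth+\delta)\preceq e^{2\zeta}\nabla^2\ell_t(\hth).
\end{equation}
Finally, $r_{ty}(\delta)\le2\zeta^2$ and $\sum_{t\notin W,y}\pi_{ty}r_{ty}(\delta)\le2\|\delta\|_{H_0}^2$. So \eqref{eq:taylor} implies
\begin{equation}\label{eq:flin}
\|f(\hth+\delta)-f(\hth)-Df(\hth)\delta\|\lesssim\zeta\|\delta\|_{H_0}.
\end{equation}

\begin{lemma}\label{lem:local}
Let $S\subseteq W$ with $|S|\tau\le1/6$. Put $\delta_S=\hth(W\setminus S)-\hth$ and $g_S=\sum_{i\in S}g_i$. Then
\[
\|\delta_S\|_{H_0}\le e|S|\sqrt\tau,\qquad
\|\delta_S\|_H\lesssim|S|\sqrt\tau,\qquad
\|\delta_S-H^{-1}g_S\|_H\lesssim|S|\tau\|\delta_S\|_H .
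\]
\end{lemma}
\begin{proof}
The objective $L_{-S}$ without $S$ has gradient $-g_S$ at $\hth$, and $\|g_S\|_{H_0^{-1}}\le|S|\sqrt\tau$. For $\|\delta\|_{H_0}=s\le1/(2\sqrt\tau)$, \eqref{eq:hess} gives
\[
\delta^\top\nabla L_{-S}(\hth+\delta)\ge s^2/e-|S|\sqrt\tau\,s .
\]
This is positive for $e|S|\sqrt\tau<s\le1/(2\sqrt\tau)$, a nonempty range. Convexity along rays proves the first bound.

Next, $g_S=\bar H\delta_S$, where $\bar H$ is the mean Hessian of $L_{-S}$ on the segment from $\hth$ to $\hth+\delta_S$. By \eqref{eq:hess},
\[
e^{-2e|S|\tau}(1-|S|\tau)H\preceq\bar H\preceq e^{2e|S|\tau}H .
\]
Together with $\|g_S\|_{H^{-1}}\le|S|\sqrt\tau$, this gives the other two bounds.
\end{proof}

Take $S=W$ and note that $H\preceq(1+N\tau)H_0$. With \eqref{eq:flin}, the lemma shows that when $N\tau$ is below a universal constant,
\begin{equation}\label{eq:smallacc}
\|\delta_W-u\|_H+\|A-I\|\lesssim N\tau\|A\| .
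\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:acc}]
Write $\delta_i=\delta_{\{i\}}$, $\delta_+=\sum_{i\in W}\delta_i$ and $C=\sum_{i\in W}\delta_i\delta_i^\top$. By Lemma~\ref{lem:local} and \eqref{eq:flin}, we have $|z_{ty}^\top\delta_i|\le e\tau$, $\|\delta_i\|_H^2\lesssim\tau$, and
\begin{equation}\label{eq:Q}
\tr(H_0C)=\sum_i\|\delta_i\|_{H_0}^2=(1+O(\tau))Q .
\end{equation}
Sums over $t$ below run over all training points. We have $\nabla\ell_t(\hth+\delta)-\nabla\ell_t(\hth)=\sum_y\pi_{ty}(\Lambda_{ty}-1)z_{ty}$. Stationarity of $\hth(W\setminus i)$ and \eqref{eq:taylor} therefore give
\begin{equation}\label{eq:stat}
H\delta_i=g_i+\sum_{t,y}\pi_{ty}\,\epsilon^i_{ty}\,z_{ty},\qquad
\epsilon^i_{ty}=O(r_{ty}(\delta_i))+\mathbf 1\{t=i\}\,z_{iy}^\top\delta_i .
\end{equation}

\emph{Step 1: the norm $\Omega=\|H^{1/2}CH^{1/2}\|_{\rm op}$ is $O(\Gamma)$.}
Put $\bar r_{ty}=\sum_ir_{ty}(\delta_i)$. Since $C\preceq\Omega H^{-1}\preceq\Omega H_0^{-1}$, we have $\bar r_{ty}\le2\Omega\tau$. Let $\|v\|_H=1$. We bound the three contributions of \eqref{eq:stat} to $\sum_i(v^\top H\delta_i)^2$. The gradients contribute at most $\Gamma$. By Cauchy--Schwarz, the remainders contribute a constant times
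\begin{align*}
\sum_i\Big(\sum_{t,y}\pi_{ty}r_{ty}(\delta_i)|v^\top z_{ty}|\Big)^2
&\le\sum_i2\|\delta_i\|_H^2\sum_{t,y}\pi_{ty}r_{ty}(\delta_i)(v^\top z_{ty})^2\\
&\lesssim\tau\max_{t,y}\bar r_{ty}\lesssim\tau^2\Omega .
\end{align*}
The indicator terms contribute at most $e^2\tau^2\sum_{i,y}\pi_{iy}(v^\top z_{iy})^2\le e^2\tau^2$. Taking the supremum over $v$ gives $\Omega\lesssim\Gamma+\tau^2\Omega+\tau^2$. Hence $\Omega\lesssim\Gamma$ if $c_0$ is small.

\emph{Step 2: the summed remainders are small.}
By Cauchy--Schwarz, $(z_{ty}^\top Cz_{ty})^2\le\tau\,z_{ty}^\top CH_0Cz_{ty}$. Using Jensen's inequality, then this bound, and then $CHC\preceq\Omega C$,
\begin{equation}\label{eq:rbar}
\sum_{t,y}\pi_{ty}\bar r_{ty}^2
\le4\sum_{t,y}\pi_{ty}(z_{ty}^\top Cz_{ty})^2
\le4\tau\tr(H_0CHC)
\le4\tau\Omega\tr(H_0C)\lesssim\tau\Gamma Q .
\end{equation}

\emph{Step 3: summing over the group.}
For any numbers $\epsilon_{ty}$, Cauchy--Schwarz gives $\|\sum\pi_{ty}\epsilon_{ty}z_{ty}\|_{H^{-1}}^2\le\sum\pi_{ty}\epsilon_{ty}^2$. Summing \eqref{eq:stat} over $i$ thus yields
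\begin{equation}\label{eq:acc}
\|\delta_+-u\|_H^2\lesssim\sum_{t,y}\pi_{ty}\bar r_{ty}^2+\tau\sum_i\|\delta_i\|_{H_0}^2\lesssim\tau\Gamma Q .
\end{equation}
The second expansion in \eqref{eq:taylor} gives $\|J-Df(\hth)\delta_+\|^2\lesssim\sum\pi_{ty}\bar r_{ty}^2$. Also $\|Df(\hth)\delta_+-I\|\le\|\delta_+-u\|_H$. Now \eqref{eq:rbar} and \eqref{eq:acc} finish the proof.
\end{proof}

\subsection{Logistic and softmax regression}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
Fix $\gamma\le\beta/12$, to be chosen from $\beta$ and $\eta$ at the end. Take $\varepsilon_0$ small in terms of $\gamma$. By Proposition~\ref{prop:acc}, $\ip A{J-I}\le\gamma(\|A\|^2+Q)$. So \eqref{eq:TA} gives
\begin{equation}\label{eq:star}
\T\big(\tfrac12\|A\|^2\big)\le\ip AI+\gamma\|A\|^2-(\tfrac12-\gamma)Q .
\end{equation}
By \eqref{eq:small} and \eqref{eq:smallacc},
\begin{equation}\label{eq:close}
\|A-I\|\le\gamma\|A\|\qquad\text{for small }W .
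\end{equation}

\emph{Step 1: the lower bound on $\mAI$.}
Apply Lemma~\ref{lem:transfer} to $\frac12\|A\|^2$ and use \eqref{eq:star}:
\[
\E[w\ip AI]\ge\tfrac\beta2\E[w\|A\|^2]-2\gamma\mAA+(\tfrac12-\gamma)\E[wQ].
\]
By \eqref{eq:close} and $\beta\le2$, we have $\E[(1-w)\ip AI]\ge\frac\beta2\E[(1-w)\|A\|^2]-\gamma\mAA$. Adding the two,
\begin{equation}\label{eq:cross}
\mAI\ge(\tfrac\beta2-3\gamma)\mAA+\tfrac13\E[wQ].
\end{equation}
In particular $\mAA\le(4/\beta)\mAI$.

\emph{Step 2: comparing the excess objective with $\|A\|^2$.}
Let $\theta_0=\hth(\emptyset)$ and $\kappa=1+\Delta/2$. Since $\nabla L_0(\theta_0)=0$, the excess $U=L_0(\hth)-L_0(\theta_0)$ is a Bregman divergence:
\[
U=\sum_{t\notin W}\mathrm{KL}\big(P_{\theta_0}(\cdot\mid x_t)\,\big\|\,P_{\hth}(\cdot\mid x_t)\big)+\frac\lambda2\|\hth-\theta_0\|^2 .
\]
For $s>0$,
\[
2s^2\log s-s^2+1\le(2+2\log_+s)(s-1)^2 .
\]
Indeed, the right side minus the left vanishes at $s=1$. On $s\le1$ its derivative is $4(s-1-s\log s)\le0$. On $s\ge1$ its derivative vanishes at $1$, and its second derivative is $6-4/s-2/s^2\ge0$.

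Apply this with $s^2=P_{\theta_0}(y\mid x_t)/\pi_{ty}\le e^\Delta$, multiply by $\pi_{ty}$, and sum. The result is
\begin{equation}\label{eq:U}
0\le U\le\tfrac\kappa2\|A\|^2 .
\end{equation}

\emph{Step 3: the energy inequality.}
We have $\nabla L_0(\hth)=-Hu$. Expand each $L_0(\hth+\delta_i)$ to second order, using \eqref{eq:hess} and \eqref{eq:Q}:
\[
\T U=u^\top H\delta_+-\tfrac12(1+O(\tau))Q .
\]
By \eqref{eq:acc}, $u^\top H\delta_+\ge(1-\gamma)\|u\|_H^2-O(\tau\Gamma/\gamma)Q$. Since $\|u\|_H\ge\|I\|$, for small $\varepsilon_0$ we get
\begin{equation}\label{eq:energy}
\T U\ge(1-\gamma)\|I\|^2-(\tfrac12+\gamma)Q .
\end{equation}

\emph{Step 4: the upper bound on $\mII$.}
Put $\kappa'=\kappa(1+2\gamma)/(1-2\gamma)$ and $G=\frac{\kappa'}2\|A\|^2-U$. By \eqref{eq:U}, $0\le G\le\frac{\kappa'}2\|A\|^2$. Combine \eqref{eq:star} with \eqref{eq:energy}. The coefficient of $Q$ is $(1-\kappa)(\frac12+\gamma)\le0$, so
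\[
\T G\le\kappa'\ip AI+\kappa'\gamma\|A\|^2-(1-\gamma)\|I\|^2 .
\]
Lemma~\ref{lem:transfer} gives $\E[w\T G]\ge-\gamma\kappa'\mAA$. Hence
\[
(1-\gamma)\E[w\|I\|^2]\le\kappa'\big(\E[w\ip AI]+2\gamma\mAA\big).
\]
For small $W$, \eqref{eq:close} gives $\ip AI\ge0$ and $(1-\gamma)\|I\|^2\le\kappa'(\ip AI+\gamma\|A\|^2)$. Multiply this by $1-w$, take expectations and add:
\[
(1-\gamma)\mII\le\kappa'(\mAI+3\gamma\mAA)\le\kappa'(1+12\gamma/\beta)\mAI .
\]
With $\gamma$ a small multiple of $\beta\eta$, this and \eqref{eq:cross} prove \eqref{eq:main}. Multiplying the two inequalities in \eqref{eq:main} bounds $\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
The three effects for the new evaluation are $A^\Sigma=\Sigma^{1/2}\delta_W$, $I^\Sigma=\Sigma^{1/2}u$ and $J^\Sigma=\Sigma^{1/2}\delta_+$, where $\delta_W=\hth(\emptyset)-\hth$. Since $\Sigma\preceq H$, \eqref{eq:TA} and \eqref{eq:acc} give
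\[
\T\big(\tfrac12\|A^\Sigma\|^2\big)\le\ip{A^\Sigma}{I^\Sigma}+\gamma(\|A^\Sigma\|^2+Q).
\]
For small $W$, \eqref{eq:smallacc} gives $\ip{A^\Sigma}{I^\Sigma}\ge(1-\gamma)\|A^\Sigma\|^2-\gamma\|A\|^2$. Repeat Step 1, and bound $\E[wQ]\le3\mAI$ by \eqref{eq:cross}:
\[
\mAI^\Sigma\ge(\tfrac\beta2-3\gamma)\mAA^\Sigma-\gamma(\mAA+3\mAI).
\]
Sum over sources, and let $o(1)$ refer to $\gamma\to0$. Step 4 and $\mAI^2\le\mAA\mII$ give $\mAI\le(1+o(1))\kappa\mAA$ and $\mII\le(1+o(1))\kappa^2\mAA$. Since $\mAA\le\mAA^\Sigma/\nu$ and $\mII^\Sigma\le\mII$,
\[
\mAI^\Sigma\ge(\tfrac\beta2-o(1))\mAA^\Sigma,\qquad \mII^\Sigma\le(1+o(1))\frac{\kappa^2}\nu\mAA^\Sigma .
\]
Thus $\rho^\Sigma\ge(1-o(1))\beta\sqrt\nu/(2\kappa)$.
\end{proof}

\subsection{Ridge regression}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
Here $H_0$ does not depend on $W$. Change coordinates so that $H_0=\Id$, and hence $\|x_i\|^2\le\tau$. Put $X=\sum_{i\in W}x_ix_i^\top$, $R=(\Id+X)^{-1}$ and $\bar R=\Id-R$. These matrices commute, with
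\[
RXR=R\bar R,\qquad 0\preceq\bar R\preceq\min(1,N\tau)\Id .
\]
By the Sherman--Morrison formula,
\begin{equation}\label{eq:sm}
R(W\setminus i)=R+c_iRx_ix_i^\top R,\qquad c_i=1+x_i^\top R(W\setminus i)x_i\in[1,1+\tau].
\end{equation}

\emph{Part (a).}
In these coordinates $f$ is an isometry, so we may take $A=\hth(\emptyset)-\hth$. Stationarity gives $\sum_ig_i=A$, so $I=RA$. Put
\[
\mu=A^\top R\bar RA=\ip AI-\|I\|^2,\qquad V=A^\top\bar RA=\|A\|^2-\ip AI .
\]
Both lie in $[0,\|A\|^2]$. In particular $\mAI\ge\mII$.

We have $D_i=Rg_i+Rx_i(x_i^\top D_i)$. By Cauchy--Schwarz, for every $v$,
\begin{equation}\label{eq:ridgeacc}
|\ip v{J-I}|\le(v^\top R\bar Rv)^{1/2}\sqrt{\tau Q}.
\end{equation}
With $v=A$, \eqref{eq:TA} gives
\[
\T\|A\|^2\le2\ip AI+2\sqrt{\tau\mu Q}-Q\le2\ip AI+\tau\mu\le(2+\tau)\ip AI .
\]
Under \eqref{eq:thin}, \eqref{eq:sbp} then gives $b\,\mAA\le(2+\tau)\mAI$. As $\rho^2\ge\mAI/\mAA$, this proves the last claim of the theorem.

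Now fix $\gamma\le\beta/12$ and let $k_1\tau$ be small in terms of $\gamma$. Then \eqref{eq:ridgeacc} implies \eqref{eq:star}, and $A-I=\bar RA$ implies \eqref{eq:close}. So \eqref{eq:cross} holds as before. To obtain a second inequality, use \eqref{eq:sm} and drop the terms $-D_i^\top\bar RD_i$:
\begin{align*}
\T V&\le2A^\top\bar RJ+(1+\tau)\sum_i\big(x_i^\top R(A-D_i)\big)^2\\
&\le2\mu+2\|A\|\sqrt{\tau Q}+(1+\tau)\big(\sqrt\mu+\sqrt{\tau Q}\big)^2\\
&\le3\mu+O(\sqrt\tau)(\|A\|^2+Q).
\end{align*}
By \eqref{eq:star}, $\T\|A\|^2\le\frac52\|A\|^2-\frac12Q$. Hence, for small $\tau$,
\[
\T(V+\gamma\|A\|^2)\le3\mu+3\gamma\|A\|^2 .
\]
Lemma~\ref{lem:transfer} gives $\beta\,\E[wV]\le3\E\mu+7\gamma\mAA$. For small $W$ we have $V\le\gamma\|A\|^2$. Therefore
\[
\beta(\mAA-\mAI)\le3(\mAI-\mII)+9\gamma\mAA .
\]
Sum over sources and put $s=\mAI/\mAA\in[\frac\beta2-3\gamma,1]$. Then
\[
\rho^2\ge\frac{3s^2}{(3+\beta)s-\beta+9\gamma}.
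\]
At $\gamma=0$ the denominator is positive on $[\frac\beta2,1]$. The minimum is attained at $s=\max(\frac\beta2,\frac{2\beta}{3+\beta})$ and equals the stated constant. Continuity in $\gamma$ proves (a).

\emph{Part (b).}
By scaling, take $\sigma=1$. Write $v$ for the test point in the new coordinates, and $\theta_0=\hth(\emptyset)$. Given the other labels, $\theta_*-\theta_0\sim\mathcal N(0,\Id)$. So $\hth-\theta_0=R\sum_ix_i(y_i-\theta_0^\top x_i)$ is centered, with covariance $R(X^2+X)R=\bar R$. Averaging over labels, for fixed $W$,
\begin{equation}\label{eq:gauss}
\alpha:=\E_yA^2=v^\top\bar Rv,\qquad
\chi:=\E_y[AI]=v^\top R\bar Rv,\qquad
\E_yI^2=v^\top R^2\bar Rv .
\end{equation}
Thus $\E_yI^2\le\chi\le\alpha$, and $\alpha-\chi=\|\bar Rv\|^2$. By \eqref{eq:sm}, convexity of the squared norm, and Cauchy--Schwarz,
\begin{align*}
\T\alpha&=\sum_ic_i(v^\top Rx_i)^2\le\chi+\tau\alpha,\\
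\T(\alpha-\chi)&\le2\sum_ic_i(v^\top\bar RRx_i)(x_i^\top Rv)\le2(\chi-\E_yI^2)+2\tau\alpha .
\end{align*}
Take $k_1\tau$ small enough that $\tau\le\gamma$, and that $\alpha-\chi\le\gamma\alpha$ for small $W$. Apply Lemma~\ref{lem:transfer} to $\alpha$ and to $\alpha-\chi$, and add the terms weighted by $1-w$, using $\beta\le1$. This gives
\[
\mAI\ge(\beta-4\gamma)\mAA,\qquad
\beta(\mAA-\mAI)\le2(\mAI-\mII)+5\gamma\mAA .
\]
After summing over sources, $\rho^2\ge2s^2/((2+\beta)s-\beta+5\gamma)$ with $s=\mAI/\mAA\in[\beta-4\gamma,1]$. At $\gamma=0$ this expression increases on $[\beta,1]$ and equals $2\beta/(1+\beta)$ at $s=\beta$. Continuity in $\gamma$ proves (b).
\end{proof}

\subsection{A single dataset}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Let $\Pi_j$ subtract the conditional mean given all sources but $j$. By independence, the $\Pi_j$ are commuting orthogonal projections in $L^2$. By hypothesis, $\sum_jY_j\ge\sum_j\Pi_jY_j$. Moreover
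\[
\E[\Pi_jY_j\cdot\Pi_lY_l]=\E[\Pi_lY_j\cdot\Pi_jY_l]\le\tfrac12\E\,\mathrm{Var}_l(Y_j)+\tfrac12\E\,\mathrm{Var}_j(Y_l).
\]
Sum over $j$ and $l$ and apply Chebyshev's inequality.
\end{proof}

\end{document}
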